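# Safe margins in online nearest neighbor coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 1-nearest neighbor rule trained on its own predictions, a process known as Poissonian coloring. In the plane, we show that a red disc or segment almost surely keeps a positive distance from all blue points, which answers the safe margin question of Basdevant, Blanc, Curien and Singh. In high dimension this fails. We also settle two of their other questions: the frontier between the colors has a deterministic Hausdorff dimension, and it is not a countable union of curves.

## 1 Introduction

In *Poissonian coloring*, two disjoint non-empty compact *seeds* $R_0,B_0\subset\mathcal X=[0,1]^d$ are colored red and blue, where $d\ge2$. *Drops* then fall according to a unit-rate Poisson process on $\mathcal X\times(0,\infty)$, called the *rain*. Each time a drop falls,

- it lands at a uniformly random location,
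- it selects as its *parent* the nearest colored point, in a seed or among the earlier drops,
- it takes the color of its parent, and keeps it forever.

Ties have probability zero. Let $R_\infty$ and $B_\infty$ be the closures of the sets of all red and all blue points. These cover $\mathcal X$, and their intersection $F$ is the *frontier*.

This is online nearest neighbor classification in which no label is ever revealed, so that the learner stores its prediction instead. The seeds are its only ground truth. A natural requirement is that predictions contradicting a seed should not accumulate against it.

> **Question** (Basdevant et al., 2023, Open question 1.4). In the plane, let $R_0$ be a segment or a disc. Is $R_0\cap B_\infty$ almost surely empty?

The answer is yes when $R_0$ is a single point (Preater, 2009). For a segment or a disc, it was only known that the intersection is empty with positive probability.

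### 1.1 A negative result: high dimensions

Although each fixed point of $R_0$ is safe, a large seed offers uncountably many places at which blue could arrive. In high dimension, blue can find one.

**Proposition 1** (No safe margin in high dimension). *There is a $d_0$ such that, if $d\ge d_0$ and $R_0\subset(0,1)^d$ is a closed ball of positive radius, then $\Pr(R_0\cap B_\infty\ne\emptyset)>0$ for every blue seed.*

The proof is in Appendix B. So an argument that is insensitive to the dimension cannot answer the question. One has to compare the number of places where blue might approach the seed with the probability that it succeeds at one of them.

### 1.2 Margin analysis of self-training

Dasgupta and So (2023) analyze the supervised nearest neighbor rule by sorting instances according to their margin. Away from the class boundary, they cover the space by *mutually-labeling* balls, each of which is learned for good after one visit. What remains is a thin collar around the boundary. Its contribution up to time $T$ is bounded through $T$ times its mass.

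A similar count arises for the collar of width $\varepsilon$ around the seed. In the plane, colors are settled at scale $\varepsilon$ by time $T\approx\varepsilon^{-2}$, when the collar has received about $T\varepsilon\approx\varepsilon^{-1}$ drops. We need *none* of these to be blue. The main new step shows that each is blue with probability of order at most $\varepsilon^{1+c}$, for some $c>0$.

### 1.3 Main results

An *arc* is the image of an injective $C^1$ map on $[0,1]$ with non-vanishing derivative. The following condition holds for segments, discs and polygons in the open square.

**Assumption 1** (Seed condition). The seed $R_0$ lies in $(0,1)^2$, and its boundary is a finite union of points and arcs.

**Theorem 2** (Safe margin). *Let $d=2$ and let Assumption 1 hold. There are an absolute constant $c>0$ and a constant $C$ depending on the seeds such that, for all $\varepsilon>0$,*
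$$\Pr\big(\operatorname{dist}(R_0,B_\infty)<\varepsilon\big)\le C\varepsilon^c.$$
*In particular, $R_0\cap B_\infty=\emptyset$ almost surely.*

Section 3 gives a general condition under which blue stays away from a set, and Section 4 verifies it for points and arcs.

Basdevant et al. also ask whether the Hausdorff dimension of $F$ obeys a zero–one law, and whether $F$ is a countable union of curves (their Open question 1.2). In Section 5 we answer both using a recurrence theorem.

**Theorem 3** (Structure of the frontier). *For each $d\ge2$ there is a number $s_d$ such that, for any two single-point seeds, almost surely $\dim_HF=s_d$ and $F$ is not a countable union of curves.*

### 1.4 Related works

The process was studied independently by Preater (2009) and by Aldous (2018), who attributes it to Penrose and Wade. Preater showed that the frontier has measure zero and that one color can form islands inside the other. Aldous studied the process through its ancestral lines, as we do. The closest work is Basdevant et al. (2023). Their Theorem 1.1, which we use in Section 5, states that $d-1<\dim_HF<d$ almost surely for single-point seeds.

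Our Lemma 4 is a version of known bounds on ancestral lines; see Preater (2009), Lichev and Mitsche (2021, Lemma 6.6), and the proof of Lemma 2.1 in Basdevant et al. (2023). For the supervised rule, the margin analysis is extended to measurable concepts by Dasgupta and So (2024).

We treat only the original process. Basdevant et al. raise the same questions for a variant in which the segment from a drop to its parent is also colored, and our proofs do not cover it. We also do not determine $s_d$, the first dimension in which the safe margin fails, or whether the non-trivial components of $F$ are curves.

## 2 Preliminaries

We write $B(x,r)$ for an open ball, $|A|$ for Lebesgue measure, and $\omega=|B(0,1)|$. The constant $C$ may change from line to line. An *ancestral line* is a sequence $x_0,\dots,x_n$ in which $x_i$ is the parent of $x_{i-1}$.

### 2.1 Settling of colors

After time $T$, a color cannot travel much farther than the spacing $T^{-1/d}$ between drops.

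**Lemma 4** (Settling). *Let rain fall on a cube or ball $A$, and let $0<\gamma<1/d$. For $T\ge1$, the following holds with probability at least $1-C/T$. Every ancestral line in which $x_0,\dots,x_{n-1}$ fell in $A$ after time $T$ satisfies*
$$\sum_{i=1}^n|x_i-x_{i-1}|\le T^{-\gamma}.$$
*The same is true if the configuration at time $T$ is replaced by any finite colored set that is $T^{-1/d}$-dense in $A$.*

See Appendix A for the proof.

### 2.2 Mutually-labeling balls

The *margin* $m_t(x)$ of a colored point is its distance, at time $t$, to the points of the other color. Following Dasgupta and So (2023), call $B(x,m_t(x)/3)$ its *mutually-labeling ball*. If the next drop lands there, it is closer to $x$ than to the other color, so it takes the color of $x$. Chaining these balls lets us carry a color along a path.

**Lemma 5** (Drawing). *Suppose that a path starts at a colored point $x$ and stays at distance at least $3\lambda$ from the other color. If the next drops fall in order along the path, starting from $x$ and with spacing less than $\lambda$, they all take the color of $x$. This remains true after small perturbations of the drops.*

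*Proof.* Each drop lands in the mutually-labeling ball of its predecessor, and the inequalities involved are strict. ∎

### 2.3 The ancestor walk

Let $d=2$. An ancestral line remembers its past, because each step reveals a ball that was empty at all earlier times. The following Markov chain records this memory.

**Definition 6** (Ancestor walk). A *state* is a triple $(x,U,V)$ with $x\in\mathbb R^2$, $U\subset\mathbb R^2$ measurable, $V>0$ and $V\ge|U|$. A step to $x'$ produces the state $(x',U',V')$, where
$$U'=U\cup B(x,|x'-x|),\qquad V'=V+|U'\setminus U|.$$
The *ancestor walk* draws $x'$ with density $V/(V')^2$ on $\mathbb R^2\setminus U$.

The map $x'\mapsto V'$ sends Lebesgue measure on $\mathbb R^2\setminus U$ to Lebesgue measure on $(V,\infty)$. So this is a probability density, and $V'/V$ has density $v^{-2}$ on $(1,\infty)$.

**Lemma 7** (Counting ancestral lines). *Let $n\ge1$. Let $\Gamma$ be a measurable set of sequences $(x_0,\dots,x_n)$ for which all the balls $B(x_{i-1},|x_i-x_{i-1}|)$ lie in $\mathcal X$. The expected number of ancestral lines of drops that belong to $\Gamma$, and whose drop $x_0$ fell by time $T$, is at most*
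$$eT\int P_{x_0}(\Gamma)\,dx_0,$$
*where $P_{x_0}$ is the law of the ancestor walk started at $(x_0,\emptyset,1/T)$.*

*Proof.* Let the drops fall at times $t_0>\dots>t_n$. Let $U_i$ be the union of the first $i$ balls, and put $V_i=1/T+|U_i|$. The $i$th ball contains no drop before time $t_{i-1}$. This forces $x_i\notin U_{i-1}$, and it forces the rain to avoid a space-time region of volume
$$\sum_{i=1}^n(t_{i-1}-t_i)|U_i|+t_n|U_n|.$$
Apply the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4), and bound $\mathbf 1\{t_0\le T\}$ by $e^{1-t_0/T}$. This replaces each $|U_i|$ above by $V_i$, at the cost of a factor $e$. Integrating out the times leaves the density
$$\frac{e}{V_1\cdots V_n\cdot V_n}=eT\prod_{i=1}^n\frac{V_{i-1}}{V_i^2}$$
on sequences with $x_i\notin U_{i-1}$ for all $i$. ∎

**Proof sketch of Theorem 2.** Let $h$ be the distance to the red seed. Along a blue ancestral line, the step from $x$ has length at most $h(x)$. So we kill the ancestor walk whenever it takes a longer step. Next to a flat seed, $h$ would then be a supermartingale if the steps were isotropic. They are not, since $U$ can push the walk away from the seed. However, a set of area at most $V$ can only produce a drift of order $\sqrt V$, with a small explicit constant, while $V$ grows at every step. This makes $h^{7/6}V^{-1/12}$ contract in expectation. That potential scales like a length, which gives the bound $\varepsilon^{1+c}$ sought in Section 1.2.

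## 3 Safe margins from contraction

Let $d=2$. Fix a compact set $S\subset R_0\cap(0,1)^2$ and put $h=\operatorname{dist}(\cdot,S)$. Choose $\delta_0\in(0,1)$ so that $\{h\le2\delta_0\}$ lies in $\mathcal X$ and misses $B_0$.

**Definition 8** (Contraction). Let $a,b\ge0$ and $q\in[1/2,1)$, and put $\Phi(x,V)=h(x)^aV^{-b}$. The ancestor walk *$(a,b,q)$-contracts* on a set $G$ if, from every state with $x\in G$,
$$\mathbb E\big[\Phi(x',V')\,\mathbf 1\{|x'-x|\le h(x)\}\big]\le q\,\Phi(x,V).$$

The potential has scaling degree $a-2b$. This degree has to match the dimension of $S$.

**Theorem 9** (Separation). *Suppose that $|\{h\le\varepsilon\}|=O(\varepsilon^{2-(a-2b)})$, and let $\kappa=\log_2(1/q)\in(0,1]$. There is a $C$ such that, whenever $0<2\varepsilon<\delta\le\delta_0$ and the walk $(a,b,q)$-contracts on $G$,*
$$\Pr\big(\text{some blue drop has }h\le\varepsilon,\text{ and all blue drops with }h\le\delta\text{ lie in }G\big)\le C\delta^{-a-1}\varepsilon^{\kappa/2}.$$

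**Proof of Theorem 9.** Choose $T$ so that $(T\varepsilon^2)^{1+b}=\varepsilon^{-\kappa/2}$. Then $\varepsilon=T^{-\gamma}$ for a fixed $\gamma<1/2$. We may assume the conclusion of Lemma 4 for $A=\mathcal X$, since it fails with probability at most $C\varepsilon^2$.

On the event in the theorem, there is then a blue drop $x_0$ that fell by time $T$ and has $h(x_0)\le2\varepsilon$. Its ancestral line eventually reaches $B_0$. Follow it up to the first point $x_n$ with $h(x_n)>\delta$. As all these points are blue,
$$x_{i-1}\in G\quad\text{and}\quad|x_i-x_{i-1}|\le h(x_{i-1})\le\delta\qquad(1\le i\le n).\tag{1}$$
In particular, $x_0,\dots,x_n$ are all drops, and the balls in Lemma 7 lie in $\mathcal X$. Since $h$ at most doubles in each step, $n\ge\log_2(\delta/2\varepsilon)$.

Let $\Gamma_n$ be the set of sequences satisfying (1) with $h(x_0)\le2\varepsilon$ and $h(x_n)>\delta$. On $\Gamma_n$ we have $V_n\le1/T+|\mathcal X|\le2$, so $\Phi(x_n,V_n)\ge2^{-b}\delta^a$. Applying the contraction $n$ times gives
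$$P_{x_0}(\Gamma_n)\le2^b\delta^{-a}q^n\,\Phi(x_0,1/T)\le C\delta^{-a}q^n\varepsilon^aT^b.$$
Now sum over $n$ and apply Lemma 7. The expected number of such lines is at most
$$C\delta^{-a}\Big(\frac\varepsilon\delta\Big)^\kappa\cdot T\varepsilon^{2-a+2b}\cdot\varepsilon^aT^b=C\delta^{-a-\kappa}\varepsilon^\kappa(T\varepsilon^2)^{1+b}\le C\delta^{-a-1}\varepsilon^{\kappa/2}.\qquad∎$$

## 4 The ancestor walk contracts near points and arcs

**Theorem 10** (Contraction in the plane). *There is an absolute constant $q\in[1/2,1)$ such that:*

1. *If $S$ is a point, the walk $(\frac12,\frac14,q)$-contracts on $\mathbb R^2\setminus S$.*
2. *If $S$ is an arc and $\delta$ is small enough, the walk $(\frac76,\frac1{12},q)$-contracts on the set $G_\delta$ of points that have $0<h\le\delta$ and lie at distance at least $2\delta$ from both endpoints.*

Our estimates hold for an arbitrary memory $U$. Translate and rescale so that $x=0$ and $V=\pi$. Write $z$ for the step and $v=V'/V$. Then $z$ has density $1/(\pi v^2)$ outside $U$. Since $|U|\le\pi$,
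$$\max(1,|z|^2)\le v\le1+|z|^2.\tag{2}$$
Fix a unit vector $\mathbf n$. For $u>0$, write $\mathbb E_u[Y]=\mathbb E[Y\mathbf 1\{|z|\le u\}]$.

**Lemma 11** (Drift). *For all $u>0$, both $\mathbb E_u[z\cdot\mathbf n]$ and $\mathbb E_u[(z\cdot\mathbf n)v^{-1/2}]$ are at most $2/7$.*

*Proof.* Regard $v$ as a function of $s=|z|^2$. Let $\varphi(s)$ be the fraction of the circle of radius $\sqrt s$ that lies outside $U$. Then
$$v(s)=1+\int_0^s\varphi,\qquad\int_0^\infty(1-\varphi)\le1.$$
Over a set of angles of measure $2\pi\varphi$, the integral of the cosine is at most $2\sin(\pi\varphi)$. So both expectations are at most
$$M=\int_0^\infty\frac{\sqrt s\,\sin(\pi\varphi)}{\pi v^2}\,ds.$$
Choose $r$ with $v(r^2)=3$. By (2), $r\le\sqrt3$. We split the integral at $s=r^2$.

For $s<r^2$, use $\sin(\pi\varphi)\le4\varphi(1-\varphi)$. Define $\Lambda(v)=\int_1^v\sqrt{2(1-1/y)}\,\frac{dy}y$. For almost every $s$,
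$$\frac d{ds}\Big[\sqrt s\Big(1-\frac1v\Big)-\Lambda(v)\Big]-\frac{\sqrt s\,\varphi(1-\varphi)}{v^2}=\frac{1-1/v}{2\sqrt s}+\frac{\sqrt s\,\varphi^2}{v^2}-\frac\varphi v\sqrt{2(1-1/v)}.$$
The right side is non-negative by the AM–GM inequality. So this range contributes at most $\frac4\pi\big(\frac23r-\Lambda(3)\big)$.

For $s>r^2$, use $\sin(\pi\varphi)\le\pi(1-\varphi)$ and $\sqrt s/v^2\le v^{-3/2}\le3^{-3/2}$. Since $\int_0^{r^2}(1-\varphi)=r^2-2$, this range contributes at most
$$3^{-3/2}(3-r^2)\le\tfrac23(\sqrt3-r)\le\tfrac4\pi\cdot\tfrac23(\sqrt3-r).$$

The substitution $y=\cosh^2\tau$ gives $\Lambda(3)=2\sqrt2\ln(\sqrt2+\sqrt3)-4/\sqrt3$. Adding the two ranges,
$$M\le\frac8\pi\Big(\sqrt3-\sqrt2\ln(\sqrt2+\sqrt3)\Big)=0.2828\ldots<\frac27.\qquad∎$$

**Lemma 12** (Mass and spread). *For all $u>0$,*
$$\mathbb E_u[1]\le\frac{u^2}{1+u^2},\quad\mathbb E_u[v^{-1/2}]\le\frac23,\quad\mathbb E_u[(z\cdot\mathbf n)^2v^{-1/2}]\le\frac{2u}5,\quad\mathbb E_u\big[\tfrac12|z|^2v^{-1/2}\big]\le\frac{2u}5.$$

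*Proof.* The first two bounds hold because $v$ has density $v^{-2}$ on $(1,\infty)$ and $|z|\le u$ implies $v\le1+u^2$.

For the last two, integrate over the whole disc $|z|\le u$ and use the lower bound in (2). Both are then at most $\frac12\int_0^{u^2}s\max(1,s)^{-5/2}ds$. This equals $u^4/4$ for $u\le1$, and $\frac54-\frac1u$ for $u\ge1$. Finally, $\frac{2u}5+\frac1u\ge2\sqrt{2/5}>\frac54$. ∎

**Proof of Theorem 10.** In the rescaled coordinates, let $u=h(x)$, let $p$ be a nearest point of $S$ to $x$, and let $\mathbf n=(x-p)/u$.

*Points.* Here
$$\frac{h(x')}{h(x)}=\Big|\mathbf n+\frac zu\Big|\le1+\frac{z\cdot\mathbf n}u+\frac{|z|^2}{2u^2}.$$
By Cauchy–Schwarz and Lemmas 11 and 12,
$$\mathbb E_u\Big[\Big|\mathbf n+\frac zu\Big|^{1/2}v^{-1/4}\Big]^2\le\frac{u^2}{1+u^2}\Big(\frac23+\frac2{7u}+\frac2{5u}\Big)\le\frac{\frac23u^2+0.7u}{1+u^2}\le\frac{11}{12}.$$
The last step uses $0.7u\le u^2/4+0.49$.

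*Arcs.* We first replace the arc by its tangent line. Put $w=1+z\cdot\mathbf n/u$, which lies in $[0,2]$ when $|z|\le u$. We claim that
$$J=\mathbb E_u\big[w^{7/6}v^{-1/12}\big]\le q_0$$
for an absolute constant $q_0<1$.

If $u\le0.6$, then $J\le2^{7/6}u^2<0.81$. If $u\ge0.6$, use the AM–GM inequality in the form $w^{7/6}v^{-1/12}\le\frac56w+\frac16w^2v^{-1/2}$. Lemmas 11 and 12 give
$$J\le\frac56\Big(\frac{u^2}{1+u^2}+\frac2{7u}\Big)+\frac16\Big(\frac23+\frac4{7u}+\frac2{5u}\Big)=1-\frac{u^3-7.2u^2+16u-7.2}{18u(1+u^2)}.$$
The numerator equals $(u-0.6)(u-3.3)^2+1.15u-0.666$, which is positive for $u\ge0.6$. The fraction is continuous and tends to $1/18$ as $u\to\infty$, so it is bounded away from zero. This proves the claim.

Now return to the original coordinates, with $x\in G_\delta$. The point $p$ is at distance at least $\delta\ge h(x)$ from both endpoints. So $\mathbf n$ is normal to the arc at $p$, and the arc continues for length at least $h(x)$ on either side of $p$.

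If $|x'-x|\le h(x)$, the projection of $x'$ onto the tangent line lies within $h(x)$ of $p$, and at distance $w\,h(x)$ from $x'$. By uniform continuity of the tangent, the arc passes within $o(1)h(x)$ of this projection, uniformly as $\delta\to0$. Hence $h(x')/h(x)\le w+o(1)$. Since $w\le2$ and $v\ge1$, the contraction factor is at most $q_0+o(1)$. Any $q<1$ larger than both $q_0$ and $\sqrt{11/12}$ will do. ∎

**Proof of Theorem 2.** Blue points lie outside $R_0$. So it is enough to bound $\Pr(\operatorname{dist}(S,B_\infty)<\varepsilon)$ for small $\varepsilon$, where $S$ is one of the points or arcs that make up the boundary of $R_0$.

If $S$ is a point, then $|\{h\le\varepsilon\}|=\pi\varepsilon^2$ and $a-2b=0$. Theorems 9 and 10, with $\delta=\delta_0$, give the bound $C\varepsilon^{\kappa/2}$.

If $S$ is an arc, then $|\{h\le\varepsilon\}|=O(\varepsilon)$ and $a-2b=1$. By the first case, the probability that a blue drop ever lies within $2\delta$ of an endpoint is at most $C\delta^{\kappa/2}$. If none does, all blue drops with $h\le\delta$ lie in $G_\delta$. Therefore
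$$\Pr\big(\operatorname{dist}(S,B_\infty)<\varepsilon\big)\le C\delta^{\kappa/2}+C\delta^{-3}\varepsilon^{\kappa/2}.$$
Take $\delta=\varepsilon^{\kappa/12}$. ∎

## 5 Local structure of the frontier

Now let $d\ge2$, and let $O=(0,1)^d\setminus(R_0\cup B_0)$. We show that whatever can happen inside a ball does happen near every point of $F\cap O$. First we describe the histories that a ball can have. Let $D$ be an open ball, and let $\frac12D$ be the concentric ball of half the radius.

**Definition 13** (Pattern). A *pattern* is a finite sequence of distinct colored points $y_1,\dots,y_m\in D$ with the following property. If $j<i$, the colors of $y_i$ and $y_j$ differ, and $|y_i-y_j|\le\operatorname{dist}(y_i,\partial D)$, then some point before $y_i$ has the color of $y_i$ and is strictly closer to it than $y_j$ is.

For fixed $m$ and fixed colors, the patterns form an open set. If $D\subset O$, the drops that fall in $D$ up to a given time almost surely form a pattern.

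**Definition 14** (Local event). Given a pattern $y$ and a subsequent rain $\Pi$ in $D$, the *isolated process* colors $\Pi$ starting from $y$ alone. The pair $(y,\Pi)$ is *sealed* if every drop of $\Pi$ in $\frac12D$, and each of its ancestors in $\Pi$, is closer to its parent than to $\partial D$. A *local event* is a measurable set of sealed pairs. It is *possible* if, for some $m$ and some colors, it has positive measure under the product of Lebesgue measure and the law of the rain.

For a sealed pair, the colors in $\frac12D$ are those of the isolated process, whatever happens outside $D$. Local events can be moved between balls by a similarity of space and the matching rescaling of time.

**Theorem 15** (Recurrence). *Fix a possible local event $\mathcal E$ and an open ball $W\subset O$. Almost surely, if $F$ meets $W$, then $\mathcal E$ occurs in some ball $D\subset W$ at some time.*

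**Proof of Theorem 15.** Call a red drop $x_R$ and a blue drop $x_B$ at distance $L$ a *tight pair* at time $t$ if
$$m_t(x_R)=L,\qquad m_t(x_B)\ge0.9L,\qquad B(x_R,2L)\subset W.$$

Suppose that $z\in F\cap W$. At time $t$, choose a red point $x_R$ and a blue point $x_B$ that minimize $|x_R-x_B|+|x_R-z|/20$. The minimum tends to zero, so for large $t$ both points are drops and $B(x_R,2L)\subset W$. Minimality gives $m_t(x_R)=L$. For every red point $x$, it also gives
$$|x-x_B|\ge L-\frac{|x-x_R|}{20}\ge L-\frac{L+|x-x_B|}{20},$$
so $m_t(x_B)\ge19L/21$. Thus a tight pair exists at all large times.

We claim that, given the past and a tight pair, $\mathcal E$ is produced with probability at least some $p_{\mathcal E}>0$ that depends only on $\mathcal E$. Assume this for now. At each integer time at which there is a tight pair, select one and make the attempt described below. Let $H$ be the event that some attempt succeeds, and let $\mathcal F_t$ be the history up to time $t$. On $\{F\cap W\ne\emptyset\}$ we have $\Pr(H\mid\mathcal F_t)\ge p_{\mathcal E}$ for all large integers $t$. By Lévy's zero–one law, $H$ occurs almost surely on this event.

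To prove the claim, rescale so that $x_R=0$ and $x_B=e_1$. No blue point lies in $B(0,1)$, and no red point lies in $B(e_1,0.9)$. So the ball $Q=B(0.55e_1,0.45)$ is empty. Put $D=B(0.5e_1,0.1)$, and fix a pattern $y$ in $D$. We construct a finite sequence of drops in $Q$ that creates $y$, provided that nothing else falls in $B(0,2)$ meanwhile.

Begin with drops at $0.2e_1$ and $0.8e_1$. By the margin bounds, the first is red and the second is blue. The set $Q\setminus\overline D$ stays path-connected when finitely many points are removed. So from now on, Lemma 5 lets us draw either color to any unoccupied point of this set. We choose the spacing small compared with the distance from the path to $\partial Q$, so that points outside $Q$ play no role.

For $i=1,\dots,m$, draw the color of $y_i$ to a helper point just outside $\overline D$, and then drop $y_i$. Choose the helper so that its distance to $y_i$ is only slightly more than $\operatorname{dist}(y_i,\partial D)$. It is then closer to $y_i$ than every point of the other color at distance more than $\operatorname{dist}(y_i,\partial D)$. Any remaining point of the other color belongs to the pattern, and Definition 13 supplies a closer point of the correct color. So $y_i$ receives its prescribed color.

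This construction depends only on $y$, and all its inequalities are strict. So there is a $\beta(y)>0$ such that moving each drop by less than $\beta(y)$ changes neither its color nor whether it lies in $D$. Countably many of these neighborhoods cover all patterns. One of them therefore carries a part of $\mathcal E$ of positive measure, and we fix its construction.

Consider the event that, during the next unit of time, the rain in $B(0,2)$ is exactly such a perturbed sequence, and that the resulting pattern and the later rain in $D$ form a pair in $\mathcal E$. Its probability is positive and does not depend on the past. This proves the claim. ∎

**Proof of Theorem 3.** By Theorem 1.1 of Basdevant et al. (2023), $\dim_HF>d-1$. Hence $F\cap O$ is non-empty and has the same dimension as $F$.

*Dimension.* Let $\mathcal E_s$ be the set of sealed pairs whose isolated frontier has dimension greater than $s$ in $\frac12D$. Let $s_d$ be the supremum of those $s$ for which $\mathcal E_s$ is possible.

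Suppose that $\Pr(\dim_H(F\cap O)>s)>0$. By countable stability of dimension, there is a fixed ball $D\subset O$ with $\Pr(\dim_H(F\cap\frac12D)>s)>0$. By Lemma 4, the pattern in $D$ at time $T$ and the later rain are sealed with probability tending to one as $T\to\infty$. Their joint law is absolutely continuous with respect to the measures in Definition 14. So $\mathcal E_s$ is possible, and $s\le s_d$. It follows that $\dim_HF\le s_d$ almost surely.

Conversely, apply Theorem 15 to all rational $s<s_d$ and all rational balls. Almost surely, $\dim_H(F\cap W)=s_d$ for every open ball $W\subset O$ that meets $F$. In particular, $\dim_HF=s_d>d-1$.

*Curves.* Take $D=B(0,1)$ and a large $T$. Form a pattern from a blue point at the origin, then a red point of norm $0.9$, and then red points drawn along paths that avoid the origin. Continue until the pattern is $\frac12T^{-1/d}$-dense in $D$. Apply the last part of Lemma 4 to this pattern and to its small perturbations. With positive probability, the pair is sealed and all blue points of the isolated process lie in $B(0,1/5)$. So this local event is possible.

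When it occurs, the sphere of radius $1/4$ misses $B_\infty$, and hence misses $F$. It also encloses a point of $F$, because a segment from the blue point to the sphere is covered by the closed sets $R_\infty$ and $B_\infty$ and meets both. By Theorem 15, almost surely every open ball in $O$ that meets $F$ contains such a sphere.

Suppose that $F$ were a countable union of curves. The set $F\cap O$ is non-empty and locally compact. By Baire's theorem, one of the curves contains a non-empty set $F\cap W$, where $W\subset O$ is an open ball. This set has positive dimension, so it contains two points. Choose a smaller ball around the first that excludes the second, and a sphere as above inside it. The curve has points on both sides of this sphere and does not meet it, a contradiction. ∎

## A The settling lemma

**Proof of Lemma 4.** We may assume that $T$ is large. Choose $\alpha<1/d$ with $(d+1)\alpha-1>\gamma$. For $k\ge0$, put
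$$t_k=2^kT,\qquad\ell_k=t_k^{-\alpha},\qquad N_k=\lceil2e\omega\,t_k\ell_k^d\rceil.$$
Consider two events for each $k$.

1. The colored points at time $t_k$ are $\ell_k$-dense in $A$. A union bound over an $(\ell_k/2)$-net, using only the rain during $(t_k/2,t_k]$, shows that this fails with probability at most $C\ell_k^{-d}\exp(-t_k\ell_k^d/C)$. In the setting of the last sentence of the lemma, it holds by assumption for $k=0$.
2. There is no time-ordered sequence of $N_k+1$ drops in $A\times(t_k,2t_k]$ with consecutive distances at most $\ell_k$. The expected number of such sequences is at most $|A|t_k(\omega t_k\ell_k^d)^{N_k}/N_k!\le|A|t_k2^{-N_k}$.

Since $t_k\ell_k^d=t_k^{1-d\alpha}$ is a positive power of $t_k$, the failure probabilities sum to at most $C/T$. When all the events hold, at most $N_k$ of the drops $x_0,\dots,x_{n-1}$ fell during $(t_k,2t_k]$, and each of these is within $\ell_k$ of its parent. So the line has length at most
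$$\sum_kN_k\ell_k\le CT^{1-(d+1)\alpha}\le T^{-\gamma}.\qquad∎$$

## B Reaching the seed in high dimension

**Proof of Proposition 1.** We use the second moment method with weighted paths. Translate so that $R_0$ has center $0$ and radius $\rho$, and let $h(x)=|x|-\rho$. Put $\eta=30/d$, where $d$ is large. Constants may depend on $d$ and $\rho$.

By Lemma 5, with positive probability all drops before time $1$ are blue and one of them, $x_0$, is so close to $R_0$ that $h(x_0)\le\eta\rho$ and $\{h\le2h(x_0)\}\subset\mathcal X$. Condition on such a history and restart the clock. Below, drops are those of the new rain.

*Steps toward the seed.* Write $h_i=h(x_i)$. A *free step* from $x_i$ is a space-time point $(x_{i+1},t_{i+1})$ with $x_{i+1}=x_i+r_{i+1}\theta$, where $|\theta|=1$ and
$$e^{-\eta}\frac{h_i}3\le r_{i+1}\le\frac{h_i}3,\qquad\theta\cdot\frac{x_i}{|x_i|}\le-9\eta,\qquad1\le\omega r_{i+1}^d\,t_{i+1}\le2.$$
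The set of free steps has volume $d\eta=30$ times the fraction of allowed directions. That fraction is at most $1/2$ and tends to $1/2$ as $d\to\infty$.

We have $|x_{i+1}|\le|x_i|-9\eta r_{i+1}+r_{i+1}^2/(2\rho)\le|x_i|-8\eta r_{i+1}$ and $r_{i+1}\ge h_i/4$. Along any sequence of free steps, it follows that
$$h_{i+1}\le e^{-2\eta}h_i,\qquad r_i\le h_i/2,\qquad r_{i+1}\le e^{-\eta}r_i,\qquad t_{i+1}>t_i.\tag{3}$$

A free step is *admissible* if $\theta$ makes an angle of at least $\pi/3$ with $x_j-x_i$, for every $j<i$ such that $|x_j-x_i|\le2h_i/3$. By (3), there are at most $d$ such $j$. Each excludes a spherical cap of normalized measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). So for large $d$, the set of admissible steps has volume $M_{i+1}\in[10,15]$.

Along admissible steps, $|x_j-x_i|\ge r_i$ for all $j<i$. To pass from $i$ to $i+1$, use the triangle inequality when $|x_j-x_i|\ge2r_{i+1}$. Otherwise, use the angle condition together with $|x_j-x_i|\ge r_i\ge r_{i+1}$.

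*Open paths.* For an admissible path $\zeta=(x_i,t_i)_{i=1}^n$, put
$$K(\zeta)=\bigcup_{i=1}^nB(x_i,r_i)\times(0,t_i).$$
Each of these cylinders has volume at most $2$, and none contains a point of $\zeta$. Call $\zeta$ *open* if its points are drops and $K(\zeta)$ contains no drop. The balls miss $R_0$, so the parent of $x_i$ on an open path is either $x_{i-1}$ or an old blue point. Hence open paths are blue. Define
$$Z_n=\sum_{\zeta\text{ open, of length }n}\frac{e^{|K(\zeta)|}}{M_1\cdots M_n}.$$
The Mecke equation gives $\mathbb EZ_n=1$.

On an open path, each drop's predecessor is its nearest point among $x_0$ and the earlier drops. So two open paths agree for some number $j$ of steps and share no drop afterwards. The Mecke equation now gives
$$\mathbb EZ_n^2\le\sum_{j=0}^n10^{-j}\,E_j\big[e^{|K(\zeta)\cap K(\zeta')|}\big].\tag{4}$$
Here, under $E_j$, the two paths take uniformly random admissible steps, together for $j$ steps and conditionally independently afterwards.

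*The overlap.* Continue both paths forever. By (3), they converge to points $\xi,\xi'\in\partial R_0$, with $|x_i-\xi|\le Ch_i$ and $|x'_k-\xi'|\le Ch'_k$. If $B(x_i,r_i)$ meets $B(x'_k,r'_k)$, then $h'_k\le3h_i$, and so $|\xi-\xi'|\le Ch_i$.

Let $N$ be the supremum of those $\ell\ge1$ for which $B(x_{j+\ell},r_{j+\ell})$ meets a ball of $\zeta'$, with $N=0$ if there is none. Then $|K(\zeta)\cap K(\zeta')|\le2(j+N)$. For $\ell\ge1$,
$$N\ge\ell\quad\Longrightarrow\quad|x'_{j+\ell}-\xi|\le Ce^{-2\eta\ell}h_j.$$

Condition on $\zeta$. Replacing $\ell$ admissible steps of $\zeta'$ by uniformly random free steps costs a factor of at most $(3/2)^\ell$ in probability. After one free step, the law of $x'_{j+1}$ is dominated by $Ch_j^{-d}$ times Lebesgue measure on the shell $\{0<h\le h_j\}$. This is a rotation-invariant measure of mass at most $Ch_j^{1-d}$.

Free steps commute with rotations. So the law of $x'_{j+\ell}$ is also dominated by a rotation-invariant measure of that mass, supported outside $R_0$. Such a measure gives a ball of radius $s$ mass at most $C(s/h_j)^{d-1}$. Therefore
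$$\Pr(N\ge\ell)\le C(3/2)^\ell e^{-2\eta(d-1)\ell}\le Ce^{-3\ell}.$$

The expectation in the $j$th term of (4) is thus at most $Ce^{2j}$. Since $e^2<10$, we get $\mathbb EZ_n^2\le C$, and so $\Pr(Z_n>0)\ge1/C$ for all $n$. These events decrease with $n$. With positive probability there are open paths of every length, and then blue drops come arbitrarily close to $R_0$. By compactness, $B_\infty$ meets $R_0$. ∎
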